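\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\p}{\mathrm{P}}
\newcommand{\bpp}{\mathrm{BPP}}
\newcommand{\fpt}{\mathrm{FPT}}
\newcommand{\wtwo}{\mathrm{W[2]}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\Pick}{\mathrm{Pick}}
\newcommand{\SEM}{\textsc{SE-Monroe}}
\newcommand{\SEC}{\textsc{SE-CC}}

\title{Egalitarian Fully Proportional Representation:\\
Tight Approximability Results for Borda Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the egalitarian Monroe rule with Borda scores. It elects $K$
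out of $m$ candidates and gives each of them $n/K$ of the $n$ voters
(we assume that $K$ divides $n$), so as to maximize the satisfaction
of the least satisfied voter. Skowron, Faliszewski, and Slinko proved
that no constant approximation ratio is possible unless $\p=\np$. We
show that the achievable ratio is governed by
\[
  \tau=\min\left\{\frac{1}{1+n^{1/K}},\;1-\frac Km\right\}.
\]
For each fixed $\epsilon>0$ we give a deterministic polynomial-time
$(1-\epsilon)\tau$-approximation algorithm. If $\log n\ll K\le m/2$,
it gives every voter a representative from roughly the top half of her
ballot. We prove matching lower bounds for $K/m$ and $n^{1/K}$ close
to constants $x<1$ and $\lambda$. Beating $\tau$ by a constant is
$\np$-hard if $\lambda=1$, and is impossible in polynomial time if
$\lambda>1$ and $x=0$, unless $\fpt=\wtwo$. In the remaining case
exhaustive search is polynomial. Finally, if $n/K$ is a fixed integer
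greater than two, then the threshold for randomized algorithms is
$1-K/m$, unless $\np\subseteq\bpp$.
\end{abstract}

\section{Introduction}

We study how well one can protect the worst-off voter under the
multiwinner rules of Monroe~\cite{monroe} and of Chamberlin and
Courant~\cite{cc}. Both rules take the rankings of $n$ voters over $m$
candidates, elect $K$ candidates, and tell each voter which of them
represents her. Monroe's rule also demands that the winners represent
equally many voters. Under Borda scores, a voter whose representative
is in position $i$ of her ranking has satisfaction $m-i$. The
utilitarian versions of the rules maximize the sum of these numbers,
and the egalitarian versions maximize the smallest one.

Skowron, Faliszewski, and Slinko~\cite{sfs} found a sharp contrast
between the two objectives. The utilitarian rules have good
approximation algorithms, whereas, under standard assumptions, the
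egalitarian ones have no constant-factor approximation at all. Their
hard instances, however, have extreme parameters. To exclude a small
ratio for Monroe's rule they elect almost all of the candidates, and
for the Chamberlin--Courant rule they use a number of voters that is
exponential in $K$. A parliament has neither feature. This leaves open
what can be achieved for given $n$, $m$, and $K$, and how far the
hardness extends.

We answer this question by identifying three obstacles to a good
egalitarian Monroe assignment.
\begin{itemize}
\item[(a)] If all voters agree, then somebody must be represented by
  her $K$'th choice or worse. Her satisfaction is at most $(1-K/m)m$.
\item[(b)] Suppose that a minority too small for a seat prefers one
  half of the candidates, and everybody else prefers the other half.
  Then somebody has satisfaction at most about $m/2$.
\item[(c)] If the voters are numerous and diverse, then for each
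  committee there is a voter who ranks all of its members among her
  last $n^{-1/K}m$ or so candidates.
\end{itemize}
Obstacles (b) and (c) can be combined. If the majority ranks the same
$h$ candidates last, then a diverse minority has to be served from the
other $m-h$. This fails when $h/(m-h)$ is noticeably above $n^{-1/K}$,
that is, when $h/m$ is noticeably above $1/(1+n^{1/K})$. We are thus
led to the quantity
\begin{equation}\label{eq:tau}
  \tau=\min\left\{\frac{1}{1+n^{1/K}},\;1-\frac Km\right\}.
\end{equation}
We show that for large $K$ nothing worse can happen. We also show that
these obstacles can be computationally hard to get around even when a
nearly perfect assignment exists.

\subsection{Our Results}

All results concern Borda satisfaction. As in~\cite{sfs}, for Monroe's
rule we assume that $K$ divides $n$.
\begin{enumerate}
\item For each fixed $\epsilon>0$, the egalitarian Monroe rule has a
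  deterministic polynomial-time $(1-\epsilon)\tau$-approximation
  algorithm (Corollary~\ref{cor:approx}). Once $K$ exceeds a constant
  depending on $\epsilon$, the guarantee is absolute: on every
  profile, every voter gets satisfaction at least
  $\lfloor(1-\epsilon)\tau m\rfloor$ (Theorem~\ref{thm:guarantee}).

\item Let $K/m$ and $n^{1/K}$ be close to constants $x<1$ and
  $\lambda$. If $\lambda=1$, which corresponds to $K\gg\log n$, then it
  is $\np$-hard to beat $\min\{\frac12,1-x\}$ by a constant
  (Theorems~\ref{thm:space} and~\ref{thm:half}). If $\lambda>1$ and
  $x=0$, then no polynomial-time algorithm beats $1/(1+\lambda)$ by a
  constant unless $\fpt=\wtwo$ (Theorem~\ref{thm:log}). If $\lambda>1$
  and $x>0$, then $m=O(\log n)$ and the problem is easy.

\item For $\lambda>1$ and $x=0$, the threshold of the egalitarian
  Chamberlin--Courant rule is $1/\lambda$ unless $\fpt=\wtwo$
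  (Theorem~\ref{thm:log} and Proposition~\ref{prop:cc}). Here Monroe's
  balance requirement adds exactly one to the reciprocal of the ratio.

\item If $n/K$ is a fixed integer, then obstacle (b) may still limit
  the optimum, but it no longer limits the approximation ratio. We
  give a randomized polynomial-time $(1-K/m-\epsilon)$-approximation
  algorithm (Theorem~\ref{thm:small}). For $n/K\ge3$ this is optimal
  unless $\np\subseteq\bpp$ (Theorem~\ref{thm:space}).
\end{enumerate}

The main algorithm is combinatorial, and its analysis gives meaningful
numbers. Take $K=460$ and $m=6000$, the Polish parliamentary example
of~\cite{sfs}. For every profile with at most $10^{20}$ voters, the
algorithm gives each voter a representative from the top $60\%$ of her
ballot.

\subsection{Related Work}

Hardness of winner determination for the two rules goes back to
Procaccia, Rosenschein, and Zohar~\cite{prz} and to Lu and
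Boutilier~\cite{lb}. Betzler, Slinko, and Uhlmann~\cite{bsu}
introduced the egalitarian versions and studied their exact
computation, and Aziz et al.~\cite{afgst} considered other egalitarian
committee rules. For the utilitarian Chamberlin--Courant rule with
Borda scores, tight bounds are due to Munagala, Shen, and
Wang~\cite{msw}. Sonar, Suri, and Xue~\cite{ssx} gave guarantees for
the egalitarian Chamberlin--Courant rule in Euclidean elections. We
know of no earlier approximation guarantee for egalitarian Monroe
satisfaction on unrestricted profiles.

The closest work is~\cite{sfs}, and we use several of its ideas.
Theorem~\ref{thm:space} is a padded form of its reduction for Monroe's
rule. Theorem~\ref{thm:log} follows the plan of its reduction for the
Chamberlin--Courant rule, and obtains the exact constants by using a
smaller covering family and by adding obstacle~(b). The pigeonhole step
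in our main algorithm comes from its Algorithm~A.
Proposition~\ref{prop:cc} is its Algorithm~P with a different
parameter; a remark in~\cite{sfs} about ignoring a $\delta$ fraction of
the voters already yields a ratio of about $1-(\ln n)/K$ for the
Chamberlin--Courant rule.

Our algorithms also draw on the theory of perfect matchings in dense
hypergraphs, where obstacles like (a) and (b) are called space and
divisibility barriers. Setting aside a small structure that later takes
in the leftovers is the absorbing method of R\"odl, Ruci\'nski, and
Szemer\'edi~\cite{rrs}. Repairing divisibility with a few edges, as we
do for fixed $n/K$, is an idea of Keevash, Knox, and
Mycroft~\cite{kkm}, developed further by Han and Treglown~\cite{ht}.
Those papers consider edges of a fixed size and constrain the degrees
throughout the hypergraph. Here only the voters are known to have large
degree and, in our main result, a winner may represent arbitrarily many
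of them. We therefore give direct constructions.

\section{Preliminaries}

\noindent\textbf{Preferences.}\quad
Following~\cite{sfs}, we refer to voters as \emph{agents} and to
candidates as \emph{alternatives}. There is a set $N$ of $n$ agents,
each with a strict ranking of the same $m$ alternatives, and a
committee size $K\le m$. When a set appears in the description of a
ranking, its members are ordered arbitrarily, and dots stand for all
the alternatives not yet listed. We write $[t]=\{1,\dots,t\}$.
\medskip

\noindent\textbf{Assignments.}\quad
A \emph{CC assignment} maps the agents to at most $K$ alternatives. A
\emph{Monroe assignment} uses exactly $K$ alternatives and maps exactly
$q=n/K$ agents to each. The agents mapped to an alternative form its
\emph{district}. An agent assigned to her $i$'th choice has
\emph{satisfaction} $m-i$, and the \emph{value} of an assignment is the
least satisfaction of an agent. Problems \SEM{} and \SEC{} ask for a
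Monroe assignment and a CC assignment, respectively, of maximum value.
We denote this maximum by $\OPT$; note that $\OPT<m$.

Given a target value $h$, we say that an agent \emph{rejects} her last
$h$ alternatives and \emph{accepts} the others. An assignment has value
at least $h$ exactly if all agents accept their representatives. For a
given committee, the existence of such an assignment is a bipartite
matching question. Thus \emph{exhaustive search} solves both problems
in time $\binom mK(nm)^{O(1)}$.
\medskip

\noindent\textbf{Computational Issues.}\quad
An $r$-approximation algorithm returns an assignment of value at least
$r\cdot\OPT$, where $r$ may depend on $n$, $m$, and $K$. To state lower
bounds for prescribed parameters we use the following notion.

\begin{definition}
An instance is \emph{$\epsilon$-close to $(x,\lambda)$} if
$|K/m-x|\le\epsilon$ and $|n^{1/K}-\lambda|\le\epsilon$.
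\end{definition}

If $\epsilon<\min\{x,\lambda-1\}$, then such instances have
$m=O(K)=O(\log n)$, so exhaustive search is polynomial. Hence only the
cases $\lambda=1$ and $x=0$ call for lower bounds.

In \textsc{Set-Cover} we are given a set $U$, a family $\calF$ of its
subsets, and an integer $k$ with $1\le k\le|\calF|$, and we ask whether
$k$ members of $\calF$ cover $U$. The problem is $\np$-complete~\cite{gj}
and $\wtwo$-complete for the parameter $k$~\cite{df}. In \textsc{Exact
Cover by $q$-Sets} all sets have size $q$ and $|U|=qk$; this is
$\np$-complete for each fixed $q\ge3$ (take three-dimensional
matching~\cite{gj} and replicate one coordinate). For $u\in U$ we let
$\calF_u$ be the family of the sets that contain $u$. The Exponential
Time Hypothesis (ETH)~\cite{ip} implies that 3-SAT with $r$ variables
cannot be solved in time $2^{o(r)}$.

\section{Hardness of Approximation}\label{sec:hard}

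Each theorem in this section says that, for arbitrarily small
$\epsilon$, it is hard to distinguish $\OPT\ge(1-\epsilon)m$ from
$\OPT\le(\rho+\epsilon)m$. This excludes every constant approximation
ratio above $\rho$. By decreasing $\epsilon$, we may assume in the
proofs that $x$ and $\lambda$ are rational. We begin with obstacle~(a).

\begin{theorem}\label{thm:space}
Fix an integer $q\ge3$, $x\in[0,1)$, and $\epsilon>0$. For \SEM{} it is
$\np$-hard to distinguish $\OPT\ge(1-\epsilon)m$ from
$\OPT\le(1-x+\epsilon)m$, even on instances that have $n=qK$ and are
$\epsilon$-close to $(x,1)$.
\end{theorem}

\begin{proof}
Let $(U,\calF,k)$ be an instance of \textsc{Exact Cover by $q$-Sets}.
Let $s$ be the larger of $|U|+|\calF|+1$ and a sufficiently large
constant. We set $m=s^2$ and $K=\lfloor xm\rfloor+s$. The alternatives
are the members of $\calF$, a set $G$ of size $K-k>xm$, and as many
dummies as are needed to reach $m$. (Since $x<1$, we have
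$|\calF|+|G|\le m$ for large $s$.) For each $u\in U$ there is one
\emph{element agent} with ranking
\[ \calF_u\succ G\succ\cdots, \]
and for each $g\in G$ there are $q$ agents with ranking
$g\succ G\setminus\{g\}\succ\cdots$. Thus $n=qK$, and for large $s$ the
instance is $\epsilon$-close to $(x,1)$.

If there is an exact cover, we assign each element agent to the set
that covers her, and every other agent to her top choice. This gives
$\OPT\ge m-s\ge(1-\epsilon)m$.

Conversely, suppose that $\OPT\ge m-|G|$, so that each agent can be
assigned to one of her top $|G|$ alternatives. Such an assignment uses
no dummy, so it uses at least $K-|G|=k$ members of $\calF$. The
district of each of them consists of $q$ element agents that belong to
it. Hence these sets are pairwise disjoint and form an exact cover. So
for a no-instance we have $\OPT<m-|G|<(1-x)m$.
\end{proof}

For $x<1/2$, obstacle~(b) gives a stronger bound. We let the agents who
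encode the hard problem be too few to fill a district. Half of the
alternatives can then be placed near the top of their rankings without
being of any use to them.

\begin{theorem}\label{thm:half}
Fix $x\in[0,\frac12)$ and $\epsilon>0$. For \SEM{} it is $\np$-hard to
distinguish $\OPT\ge(1-\epsilon)m$ from $\OPT\le(\frac12+\epsilon)m$,
even on instances that are $\epsilon$-close to $(x,1)$.
\end{theorem}

\begin{proof}
Let $(U,\calF,k)$ be an instance of \textsc{Set-Cover}. We define $s$,
$m$, and $K$ as in the previous proof, and we set $q=|U|+1$ and
$d=\lfloor(m-|\calF|)/2\rfloor$. The alternatives are the members of
$\calF$, a set $D$ of size $d$, and a set $G$ of size
$m-|\calF|-d\ge d$. Since $x<1/2$, for large $s$ we can select distinct
$g_1,\dots,g_{K-k}\in G$. There are three kinds of agents:
\begin{itemize}
\item for each $u\in U$, an \emph{element agent} with ranking
  $\calF_u\succ D\succ\cdots$;
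\item $kq-|U|$ \emph{fillers} with ranking $\calF\succ G\succ D$;
\item for each $i\in[K-k]$, $q$ agents with ranking
  $g_i\succ G\setminus\{g_i\}\succ\cdots$.
\end{itemize}
We have $n=Kq\le K^2$, so for large $s$ the instance is
$\epsilon$-close to $(x,1)$.

If $k$ sets cover $U$, we assign each element agent to one of them that
contains her. No district overflows, because $|U|<q$. The fillers
complete these $k$ districts, and the remaining agents get their top
choices. Thus $\OPT\ge m-s\ge(1-\epsilon)m$.

Conversely, suppose that each agent is assigned to one of her top $d$
alternatives. Only element agents can then be assigned to members of
$D$. There are fewer than $q$ of them, so no member of $D$ is used.
Hence each element agent is assigned to a set that contains her. Only
the $kq$ element agents and fillers can be assigned to members of
$\calF$, so at most $k$ sets are used, and they cover $U$. So for a
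no-instance we have $\OPT<m-d\le(m+s)/2\le(\frac12+\epsilon)m$.
\end{proof}

To combine obstacles (b) and (c), we need a small group of agents in
which every committee is disliked by somebody. The next lemma is the
standard greedy bound for covering designs.

\begin{lemma}\label{lem:cover}
Let $M\ge4$ and $K$ be positive integers, and let $p\in(0,1)$ be such
that $w=pM+K$ is an integer and $w\le M$. In time $2^{O(M)}$ one can
compute a family $\calB$ of at most $Mp^{-K}$ subsets of $[M]$, each of
size $w$, such that every subset of $[M]$ of size at most $K$ lies in a
member of $\calB$.
\end{lemma}

\begin{proof}
A uniformly random $w$-subset contains a given $K$-subset with
probability at least $((w-K)/M)^K=p^K$. So we can always find, by
enumeration, a $w$-subset that contains at least a $p^K$ fraction of
the $K$-subsets not yet covered. After $\lfloor Mp^{-K}\rfloor$ such
steps, at most $2^Me^{-(M-1)}<1$ of them remain.
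\end{proof}

\begin{theorem}\label{thm:log}
Fix $\lambda>1$ and $\epsilon>0$. Let $\rho=1/(1+\lambda)$ for \SEM{}
and $\rho=1/\lambda$ for \SEC. Consider the task of distinguishing
$\OPT\ge(1-\epsilon)m$ from $\OPT\le(\rho+\epsilon)m$ on instances $I$
that are $\epsilon$-close to $(0,\lambda)$. It has no polynomial-time
algorithm unless $\fpt=\wtwo$, and no $|I|^{o(\log|I|)}$-time algorithm
unless ETH fails.
\end{theorem}

\begin{proof}
Fix a rational $p>1/\lambda$ and an integer $C\ge\max\{4,2/\epsilon\}$
such that $pC$ is an integer and
\[ p':=p+1/C\le\min\{1,\;1/\lambda+\epsilon/2\}. \]
Take a \textsc{Set-Cover} instance with parameter $k$, and let $s\ge2$
be its total number of elements and sets. We set
$K=k+\lceil c\log_2 s\rceil$, where $c$ is a sufficiently large
constant. We add $K-k$ new elements, each with its own singleton set.
This gives an equivalent instance $(U,\calF,K)$ with $|U|\le s+K$ and
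$f:=|\calF|\ge K$.

Let $M=CK$ and $w=p'M=pM+K$, and let $\calB$ be the family from
Lemma~\ref{lem:cover}. We set $q=\lceil\lambda^K/K\rceil$ and $n=Kq$.
Since $p\lambda>1$, for large $c$ the number $(p\lambda)^{K/2}$ exceeds
both $s$ and $(1+K)CK^2$. Therefore
\begin{equation}\label{eq:few}
  |U|\cdot|\calB|\le s(1+K)\,CK\,p^{-K}<\lambda^K/K\le q.
\end{equation}

The alternatives are the members of $\calF$, a set $G$ that consists of
disjoint blocks $G_1,\dots,G_M$ of size $f$ each, and a set $D$. For
\SEM{} we take $|D|=wf$, and for \SEC{} we take $D=\emptyset$. For
$B\in\calB$ let $G_B=\bigcup_{i\in B}G_i$. For each $u\in U$ and
$B\in\calB$ there is a \emph{test agent} $(u,B)$ with ranking
\[
  \calF_u\;\succ\;D\cup(G\setminus G_B)\;\succ\;
  G_B\cup(\calF\setminus\calF_u).
\]
The rest of the $n$ agents are \emph{fillers} with ranking
$\calF\succ G\succ D$. We have $K/m\le f/m\le1/M\le\epsilon/2$ and
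$\lambda^K\le n\le\lambda^K+K$. So for large $c$ the instance is
$\epsilon$-close to $(0,\lambda)$.

If $K$ sets cover $U$, we assign each test agent $(u,B)$ to one of them
that contains $u$. By~\eqref{eq:few} no district overflows, and the
fillers complete the districts. Thus $\OPT\ge m-f\ge(1-\epsilon)m$.

Now suppose that there is no such cover, and consider any assignment.
We claim that its value is below $(w+1)f$. If it uses a member of $D$,
then we are in the Monroe case and by~\eqref{eq:few} this district
contains a filler, whose satisfaction is below $wf$. Otherwise all the
used alternatives lie in $\calF\cup G$. Those in $\calF$ miss some
element $u$. Those in $G$ meet at most $K$ blocks, so they lie in $G_B$
for some $B\in\calB$. Agent $(u,B)$ ranks all the used alternatives
among her last $(w+1)f$, which proves the claim. For \SEM{} we get
\[
  \frac{\OPT}{m}<\frac{w+1}{M+w+1}\le\frac{p'}{1+p'}+\frac1M
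  \le\frac1{1+\lambda}+\epsilon,
\]
and for \SEC{} we get $\OPT/m<(w+1)/(M+1)\le p'+1/M\le1/\lambda+\epsilon$.

The reduction takes time $2^{O(K)}s^{O(1)}=2^{O(k)}s^{O(1)}$. So a
polynomial-time algorithm for our task would put \textsc{Set-Cover} in
$\fpt$.

For the second claim, take a 3-CNF formula with $r$ variables and split
the variables into $k=\lceil\sqrt r\,\rceil$ groups of size at most
$k$. The elements are the groups and the clauses. For each truth
assignment to a group we form a set that consists of this group and of
the clauses that the assignment satisfies. There is a cover by $k$ sets
exactly if the formula is satisfiable. Here $s=2^{O(\sqrt r)}$, so our
reduction produces an instance $I$ in time $2^{O(\sqrt r)}$, and
$|I|^{o(\log|I|)}=2^{o(r)}$.
\end{proof}

For $\epsilon<\lambda-1$ these instances have $K=O(\log n)$, so
exhaustive search takes time $|I|^{O(\log|I|)}$. The ETH bound is thus
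tight, and one should not expect $\np$-hardness in this regime.

\section{Algorithms for the Egalitarian, Satisfaction-Based Cases}
\label{sec:alg}

We now match the lower bounds of the previous section. Each algorithm
receives a target value $h$ and uses only the information about who
accepts which alternative.

\subsection{Algorithm E (Monroe)}

It is easy to form districts greedily while many agents are unassigned.
The difficulty is that the last few agents may have no acceptable
alternative in common. Algorithm~E (see Figure~\ref{fig:E}) prepares
for them in advance. It elects a widely accepted alternative $z$ and
leaves its district empty. Then it elects a few \emph{relays}, whose
districts consist only of agents who also accept $z$. A leftover agent
who accepts some relay can later take a place in its district, and the
agent that she displaces moves to $z$. The few agents who accept
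neither $z$ nor any of its relays get priority in the greedy phase. We
build $L$ such structures, each with $b$ alternatives, so that the
greedy phase can stop $L$ districts early.

We call an alternative \emph{fresh} if it has not been elected yet. For
sets of agents $P$ and $X$, procedure $\Pick(P,X)$ considers the fresh
alternatives that at least $q$ agents of $P$ accept, and elects one of
them that is rejected by the fewest agents of $X$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\linewidth}\small
\textbf{Parameters:} positive integers $h$, $L$, $b$.\smallskip

\textbf{Phase 1.} For $j=1,\dots,L$:
\begin{itemize}
\item Elect a fresh alternative $z_j$ rejected by the fewest agents,
  and leave its district empty. Let $E_j$ be the set of all agents who
  reject $z_j$.
\item Repeat $b-1$ times: Let $P$ be the set of unassigned agents who
  accept $z_j$, and let $c\leftarrow\Pick(P,E_j)$. Call $c$ a
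  \emph{relay of $z_j$}, and assign to it $q$ agents of $P$ who accept
  it. Delete from $E_j$ all agents who accept $c$.
\end{itemize}

\textbf{Phase 2.} Let $X$ be the set of unassigned agents in
$E_1\cup\dots\cup E_L$. Repeat $K-Lb$ times:
\begin{itemize}
\item Let $P$ be the set of all unassigned agents, and let
  $c\leftarrow\Pick(P,X)$. Assign to $c$ exactly $q$ agents of $P$ who
  accept it, including all such agents in $X$. Delete the assigned
  agents from $X$.
\end{itemize}

\textbf{Phase 3.} Split the unassigned agents into $L$ groups of size
$q$. For each $j\in[L]$ and each agent $v$ in the $j$'th group:
\begin{itemize}
\item If $v$ accepts $z_j$, assign her to $z_j$. Otherwise take a relay
  $c$ of $z_j$ that $v$ accepts, move to $z_j$ an agent who has been
  with $c$ since Phase~1, and assign $v$ to $c$.
\end{itemize}
\end{minipage}}
\caption{Algorithm E.}\label{fig:E}
\end{figure}

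\begin{lemma}\label{lem:E}
For positive integers $h$, $L$, $b$, let
\[
  a=Lb,\qquad h'=\Bigl(1+\frac1L\Bigr)h,\qquad
  \Delta=m-h'-a,\qquad \theta=\frac h\Delta .
\]
Suppose that:
\begin{enumerate}
\item[(i)] $h'\le m-K$ and $\Delta>h$;
\item[(ii)] $K\ge2(a+L+1)$;
\item[(iii)] $LK\theta^b\le1$;
\item[(iv)] $Ln\theta^{K-a+b}<1$ or $K-a>h$.
\end{enumerate}
Then on every profile Algorithm~E finds, in time $O(Kmn)$, a Monroe
assignment of value at least $h$.
\end{lemma}

\begin{proof}
We start with a counting observation. Let $P$ be a set of at least
$(L+1)q$ agents. An alternative accepted by fewer than $q$ of them is
rejected by more than $|P|-q\ge|P|\frac{L}{L+1}$ of them. The agents of
$P$ make $|P|h$ rejections in total, so there are at most $h'$ such
alternatives. In consequence:
\begin{quote}
$(*)$\quad If $|P|\ge(L+1)q$ and $t$ alternatives have been elected,
then $\Pick(P,\cdot)$ chooses among at least $m-h'-t$ alternatives.
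\end{quote}

\emph{Phase 1.} This phase elects $a$ alternatives, so $z_j$ is chosen
among at least $m-a=\Delta+h'>2h$ fresh ones. By averaging, it is
rejected by at most $nh/(m-a)\le\min\{\theta n,n/2\}$ agents. At most
$aq$ agents are assigned in this phase. So, by~(ii), whenever a relay
is chosen we have $|P|\ge n/2-aq\ge(L+1)q$. By~$(*)$, the relay is
chosen among at least $\Delta$ alternatives. Each agent of $E_j$
rejects at most $h$ of them, so at most $\theta|E_j|$ agents stay in
$E_j$. At the end of the phase $|E_j|\le\theta^bn$ for each $j$.
By~(iii), Phase~2 starts with
\[ |X|\le L\theta^bn\le q. \]

\emph{Phase 2.} The first two phases are to form $L(b-1)+K-a=K-L$
districts. So before each iteration at least $(L+1)q$ agents are
unassigned. Consider an iteration preceded by $i$ others, where
$0\le i<K-a$. By~$(*)$ and~(i), the number of alternatives available to
$\Pick$ is at least
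\[ \Delta-i\ge m-h'-K+1\ge1. \]
The chosen one is accepted by at least $q$ unassigned agents and
$|X|\le q$, so its district can be formed as prescribed.

An agent who is still in $X$ has rejected all $i$ alternatives elected
earlier in this phase. Thus, if $X\ne\emptyset$, then $i\le h$ and each
agent of $X$ rejects at most $h-i$ fresh alternatives. By averaging,
the fraction of $X$ that stays in $X$ is at most
\[ \frac{h-i}{\Delta-i}\le\frac h\Delta=\theta . \]
So at the end $|X|\le Ln\theta^{b+K-a}$, and each member of $X$ has
rejected $K-a$ distinct alternatives. Either part of~(iv) now implies
that $X$ is empty.

\emph{Phase 3.} Exactly $Lq$ agents are unassigned, and none of them
belongs to any $E_j$. So each agent of the $j$'th group accepts $z_j$
or one of its relays. When her turn comes, fewer than $q$ agents have
been moved to $z_j$. Hence each relay of $z_j$ still has an agent from
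Phase~1, and that agent accepts $z_j$. Each step adds one agent to the
district of $z_j$ and preserves the sizes of the other districts. In
the end all $K$ districts have size $q$ and all agents accept their
representatives.

Each of the $K$ alternatives is chosen in time $O(mn)$, and Phase~3
takes time $O(Kn)$.
\end{proof}

For example, let $K=460$ and $m=6000$, and take $h=2400$, $L=4$,
$b=50$. Then $a=200$, $h'=3000$, $\Delta=2800$, and $\theta=6/7$.
Conditions (i)--(iii) hold, and (iv) holds for all $n\le10^{20}$. This
gives the guarantee quoted in the introduction. In general, suitable
parameters bring $h$ close to $\tau m$, with $\tau$ as
in~\eqref{eq:tau}.

\begin{theorem}\label{thm:guarantee}
For each $\epsilon\in(0,1)$ there is a constant $K_0$ such that every
instance of \SEM{} with $K\ge K_0$ has an assignment of value at least
$\lfloor(1-\epsilon)\tau m\rfloor$. Such an assignment can be found
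deterministically in polynomial time.
\end{theorem}

\begin{proof}
We can test all triples $(h,L,b)\in[m]^3$ against the conditions of
Lemma~\ref{lem:E} and use a valid triple with the largest $h$. So it
suffices to give valid $L$ and $b$ for
$h=\lfloor(1-\epsilon)\tau m\rfloor$, where we may assume that $h\ge1$.

Let $\nu=n^{1/K}$ and $y=m/(1+\nu)$. Then $\tau m=\min\{y,m-K\}$ and
$m-y=\nu y\ge m/2$. We set
\[
  L=\begin{cases}
    1&\text{if $\nu\ge5/\epsilon$ and $K\le m/2$,}\\
    \lceil2/\epsilon\rceil&\text{otherwise,}
  \end{cases}
  \qquad\qquad b=\left\lceil\frac2\epsilon\ln(LK)\right\rceil .
\]
Thus $a=O(\log K)$, with a constant that depends on $\epsilon$ only.
For large $K_0$, condition~(ii) holds and
$a\le\epsilon K/4\le\epsilon m/4$.

We claim that $h'\le m-K$ and $\Delta\ge(1-\epsilon/2)\nu y$. If
$L=\lceil2/\epsilon\rceil$, then
$h'\le(1+\epsilon/2)(1-\epsilon)\tau m\le\min\{y,m-K\}$, and so
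\[ \Delta\ge\nu y-\epsilon m/4\ge(1-\epsilon/2)\nu y. \]
If $L=1$, then $h'\le2y\le m/3\le m-K$. As
$\epsilon\nu/4\ge5/4\ge1+\epsilon/4$, we also get
\[
  \Delta\ge(1-\epsilon/4)(1+\nu)y-2y
  =\Bigl(\nu-\frac{\epsilon\nu}4-1-\frac\epsilon4\Bigr)y
  \ge(1-\epsilon/2)\nu y .
\]
This proves the claim. Since $h\le(1-\epsilon)y\le(1-\epsilon/2)^2y$,
it follows that
\[ \theta\le\frac{1-\epsilon/2}{\nu}\le\frac{e^{-\epsilon/2}}{\nu}<1. \]
Hence (i) holds, and (iii) holds by the choice of $b$.

It remains to check~(iv). If $L=1$, then $a=b$ and
$n\theta^K\le e^{-\epsilon K/2}<1$. If $\nu<5/\epsilon$, then
\[
  Ln\theta^{K-a+b}\le L\nu^K\theta^{K-a}
  \le L(5/\epsilon)^ae^{-\epsilon(K-a)/2},
\]
which is below $1$ for large $K_0$, because $a=O(\log K)$. In the only
remaining case $\nu\ge5/\epsilon$ and $K>m/2$, and then
$h\le y\le m/6<K/3<K-a$.
\end{proof}

\begin{corollary}\label{cor:approx}
For each fixed $\epsilon\in(0,1)$ there is a deterministic
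polynomial-time $(1-\epsilon)\tau$-approximation algorithm for \SEM.
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:guarantee} with $\epsilon/2$. If $K\ge K_0$
and $\tau m\ge2/\epsilon$, we obtain value at least
$(1-\epsilon/2)\tau m-1\ge(1-\epsilon)\tau m\ge(1-\epsilon)\tau\,\OPT$.
In all other cases exhaustive search is polynomial. This is clear if
$K<K_0$ or $m-K<2/\epsilon$. Otherwise
$m<2(1+n^{1/K})/\epsilon\le4n^{1/K}/\epsilon$, and so
\[
  \binom mK\le\frac{m^K}{K!}\le n\,\frac{(4/\epsilon)^K}{K!}
  \le e^{4/\epsilon}n. \qedhere
\]
\end{proof}

Applied to no-instances, the reductions of Section~\ref{sec:hard} give
profiles whose optimum exceeds $\tau m$ by at most an arbitrarily small
fraction of $m$. So in the regimes considered there, the guarantee of
Theorem~\ref{thm:guarantee} is tight with no complexity assumption.

The theorem also applies to approval ballots, by ranking the
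disapproved candidates last. If $K\ge K_0$, $K$ divides $n$, and each
voter disapproves of at most $(1-\epsilon)\tau m$ candidates, then some
committee provides \emph{perfect representation} in the sense of
S\'anchez-Fern\'andez et al.~\cite{pjr}: the voters split into $K$
equal groups, each approving its own committee member.

\subsection{Algorithm P (CC)}

Without the balance requirement, the greedy covering algorithm
of~\cite{sfs} already matches Theorem~\ref{thm:log}. We include the
short analysis for completeness.

\begin{proposition}\label{prop:cc}
For each fixed $\epsilon\in(0,1)$ there is a deterministic
polynomial-time $(1-\epsilon)n^{-1/K}$-approximation algorithm for \SEC.
\end{proposition}

\begin{proof}
Let $h=\lceil mn^{-1/K}\rceil-1$. We repeat the following $K$ times:
take an alternative rejected by the fewest unassigned agents, and
assign to it all unassigned agents who accept it. By averaging, at most
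$n(h/m)^K<1$ agents remain. If $mn^{-1/K}\ge1/\epsilon$, then
$h\ge(1-\epsilon)mn^{-1/K}$ and we are done. Otherwise
$\binom mK\le m^K/K!\le e^{1/\epsilon}n$ and we use exhaustive search.
\end{proof}

\subsection{Algorithm S (Monroe, Small Districts)}

The proof of Theorem~\ref{thm:half} fits a whole \textsc{Set-Cover}
instance into less than one district. We now show that growing
districts are essential there. For fixed $q$, we can solve the problem
exactly for all targets up to nearly $m-K$.

The idea is to split the agents into $O(\log n)$ clusters, each of
which can be divided into districts whenever its size is a multiple of
$q$. It then remains to correct the sizes modulo $q$. The following
result of van Emde Boas and Kruyswijk shows that $O(\log n)$ districts
suffice for this.

\begin{lemma}[see {\cite[Theorem~1.1]{agp}}]\label{lem:zero}
Let $q\ge2$ and $\ell\ge1$. A sequence of elements of $\mathbb Z_q^\ell$
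in which no nonempty subsequence sums to zero has length at most
$q(1+(\ell-1)\ln q)$.
\end{lemma}

\begin{theorem}\label{thm:small}
Fix an integer $q\ge2$ and $\epsilon\in(0,1)$. There is a randomized
polynomial-time algorithm that, given an instance of \SEM{} with
$n=qK$, returns with probability at least $2/3$ an assignment of value
at least $\min\{\OPT,\lfloor m-K-\epsilon m\rfloor\}$. In consequence,
these instances have a randomized polynomial-time
$(1-K/m-\epsilon)$-approximation algorithm.
\end{theorem}

\begin{proof}
Let $h\le m-K-\epsilon m$ be a positive integer, so that each agent
accepts at least $K+\epsilon m$ alternatives. Suppose that some
assignment $\Phi^*$, with committee $W^*$, has value at least $h$. We
describe a polynomial-time procedure that finds an assignment of value
at least $h$ with probability $n^{-O(1)}$. Algorithm~S runs it
polynomially many times for each such $h$, and returns the best
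assignment found (or an arbitrary one, if none is found).

Let $\eta=\epsilon/4$, $T=\lceil2/\epsilon\rceil$, and
$\ell_0=\lfloor\eta^{-T}\ln n\rfloor+1$. We may assume that
$T\ell_0\le\eta m$. Otherwise, as $n\le qm$, the number $m$ is bounded
by a constant and we use exhaustive search.

\emph{Step 1: forming clusters.} While some agents are not in a
cluster, we let $Z$ be the set of these agents and do the following $T$
times. We draw an alternative uniformly at random. If it has ever been
drawn before, or if fewer than $\eta|Z|$ agents of $Z$ accept it, we
give up. Otherwise we remove from $Z$ the agents who reject it. After
the $T$ draws, $Z$ becomes a new cluster and the drawn alternatives
become its \emph{anchors}. All agents of a cluster accept all of its
anchors.

Each cluster takes at least an $\eta^T$ fraction of the remaining
agents. So, unless we give up, we obtain a partition
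$Z_1,\dots,Z_\ell$ of $N$ with $\ell\le\ell_0$, after at most
$T\ell_0\le\eta m$ draws.

Each agent accepts at least $\epsilon m$ alternatives outside $W^*$. By
counting acceptances, for every nonempty $Z$ at least
$(\epsilon-\eta)m$ alternatives outside $W^*$ are accepted by at least
$\eta|Z|$ agents of $Z$. At least $(\epsilon-2\eta)m=\epsilon m/2$ of
them have not been drawn before. Thus, with probability at least
$(\epsilon/2)^{T\ell_0}=n^{-O(1)}$, we do not give up and no anchor
belongs to $W^*$. From now on we assume that this has happened.

\emph{Step 2: correcting the sizes.} For $Y\subseteq N$ let
\[
  \iota(Y)=\bigl(|Y\cap Z_1|,\dots,|Y\cap Z_\ell|\bigr)\bmod q
  \;\in\;\mathbb Z_q^\ell .
\]
A \emph{piece} consists of an alternative that is not an anchor,
together with a set $Y$ of $q$ agents who accept it. Its \emph{type} is
$\iota(Y)$. We look for a family of pieces, no two sharing an agent or
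an alternative, whose types sum to $\iota(N)$.

The districts of $\Phi^*$, with their alternatives, form such a family.
Take a smallest subfamily $\mathcal H$ whose types still sum to
$\iota(N)$. No nonempty part of $\mathcal H$ has types that sum to
zero, so by Lemma~\ref{lem:zero} we have
$|\mathcal H|\le R:=\lfloor q(1+(\ell-1)\ln q)\rfloor=O(\log n)$.

We search by color-coding~\cite{ayz}. We give each agent and each
alternative one of $\kappa=(q+1)R$ colors, independently and uniformly
at random. The agents and alternatives of $\mathcal H$ receive distinct
colors with probability at least
$\kappa!/\kappa^\kappa\ge e^{-\kappa}=n^{-O(1)}$. Consider the directed
graph on the pairs $(\Gamma,g)$, where $\Gamma\subseteq[\kappa]$ and
$g\in\mathbb Z_q^\ell$. It has an arc from $(\Gamma,g)$ to
$(\Gamma\cup\Gamma',g+g')$ whenever some piece of type $g'$ has color
set $\Gamma'$ with $|\Gamma'|=q+1$ and $\Gamma'\cap\Gamma=\emptyset$.
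There are $2^\kappa q^\ell=n^{O(1)}$ vertices and at most $mn^q$
pieces, so we can build and search this graph in polynomial time. Every
path from $(\emptyset,0)$ to a vertex of the form $(\Gamma,\iota(N))$
gives a family of the required kind. If $\mathcal H$ has received
distinct colors, such a path exists. If there is none, we give up.

\emph{Step 3: completing the assignment.} We turn the pieces found into
districts. In each cluster, the number of unassigned agents is now a
multiple of $q$. Call an alternative \emph{free} if it is not an anchor
and has no district. There are never more than $K$ districts, and there
are at most $\eta m$ anchors, so each agent always accepts at least
$\epsilon m/2$ free alternatives. Thus, while a cluster has more than
$Tq$ unassigned agents, some free alternative is accepted by at least
$(\epsilon/2)Tq\ge q$ of them, and we give it a district of $q$ such
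agents. Eventually the number of unassigned agents in the cluster is a
multiple of $q$ that is at most $Tq$. We split them into groups of size
$q$ and assign these groups to distinct anchors of the cluster. Doing
so for all the clusters gives a Monroe assignment of value at least
$h$.

For the last claim of the theorem, we run the algorithm with
$\epsilon/2$ in place of $\epsilon$, or use exhaustive search if
$m<2/\epsilon$. The resulting value is at least
$\min\{\OPT,(1-K/m-\epsilon)m\}$, and $\OPT<m$.
\end{proof}

\section{Summary}

We have determined, under standard complexity assumptions, how well the
egalitarian Monroe and Chamberlin--Courant rules with Borda scores can
be approximated when $K/m$ and $n^{1/K}$ are close to constants.
Table~\ref{tab:summary} collects the thresholds. Although Monroe's rule
has no constant-factor approximation in general, for
$\log n\ll K\le m/2$ its threshold is exactly $1/2$.

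\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|l|l|}
\hline
Rule & Regime & Threshold & Algorithm & Lower bound\\
\hline
Monroe & $\lambda=1$ & $\min\{\frac12,1-x\}$ & Cor.~\ref{cor:approx}
  & Thms.~\ref{thm:space}, \ref{thm:half} ($\p\ne\np$)\\
 & $\lambda>1$, $x=0$ & $1/(1+\lambda)$ & Cor.~\ref{cor:approx}
  & Thm.~\ref{thm:log} ($\fpt\ne\wtwo$)\\
 & fixed $n/K\ge3$ & $1-x$ & Thm.~\ref{thm:small} (rand.)
  & Thm.~\ref{thm:space} ($\np\not\subseteq\bpp$)\\
\hline
CC & $\lambda=1$ & $1$ & Prop.~\ref{prop:cc} & \\
 & $\lambda>1$, $x=0$ & $1/\lambda$ & Prop.~\ref{prop:cc}
  & Thm.~\ref{thm:log} ($\fpt\ne\wtwo$)\\
\hline
Both & $\lambda>1$, $x>0$ & $1$ & exhaustive & \\
\hline
\end{tabular}
\caption{The best polynomial-time approximation ratios on instances
that are $\epsilon$-close to $(x,\lambda)$, where $x<1$, in the limit
as $\epsilon\to0$.}
\label{tab:summary}
\end{table}

Several questions remain. For $K/m<1/2$, the threshold is $1-K/m$ with
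districts of constant size and $1/2$ with districts of polynomial size,
and we do not know where the transition occurs. We also do not know
whether Algorithm~S can be derandomized, or made fast enough for
practical use. Finally, our lower bounds concern regimes where $\tau$
is bounded away from zero. Is the ratio $(1-\epsilon)\tau$ also optimal
up to a factor close to one when $\tau$ tends to zero and exhaustive
search is not polynomial?

\end{document}
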